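# Almost Independence of Sparse Locality-Sensitive Hashes via Gaussian Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-shot federated classifier CapNN hashes each input to a long sparse bit string and applies naive Bayes to the bits. It was proposed with the conjecture that sparsity and high dimension make these bits almost independent, which would justify the classifier. We determine when this happens, for every data distribution that does not collapse to a point. Let $B$ be the sum of the entropies of the bits. In the sparse limit, and up to a factor $1\pm\varepsilon$ in $B$, the bits are almost independent exactly when the data cannot be distinguished from a single point through Gaussian noise of variance $1/(2B)$. Beyond this threshold, the same Gaussian channel still gives the information content and the optimal reconstruction error of the hash, for every distribution. Independence always fails once $B$ is of order $\sqrt d$. Sparsity can justify naive Bayes even then: for isotropic classes and hash density $\alpha$, its worst excess error over all hash lengths, relative to the best decoder of the hash, is $\Theta(1/\log(1/\alpha))$.

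## 1 Introduction

This work concerns the statistical basis of classification with locality-sensitive filters. Suppose that several clients hold labelled data and want to build a classifier in one round of communication. Ram and Sinha [2] let them share a random hash function, count how often each class activates each bit, and merge the counts. The result does not depend on how the data is split among the clients. Their hash, FlyHash [3], is long and sparse, like the code used in the olfactory system of the fruit fly.

Da Cunha et al. [1] reduced this scheme to two simple parts. The first, CapHash, sets a bit when a Gaussian projection of the input exceeds a high threshold. The second, the cross-entropy filter, is the maximum likelihood rule under the assumption that the bits are independent within each class. All the bits are functions of the same input, so this assumption needs an argument. Their paper closes with the conjecture that sparsity and high dimension make the bits almost independent in a precise sense, and that this should justify the filter. We study the two questions behind the conjecture:

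1. For which distributions, hash lengths and densities are the bits almost independent?
2. When they are not, what does the hash retain, and how much of it does the filter lose?

**Our contributions.** Consider a hash with $m$ bits, of which $\rho$ are active on average, where $1\ll\rho\ll m$. The entropies of its bits sum to $B\sim\rho\log(m/\rho)$. We compare the hash of an input $X$ with the observation

$$\sqrt{2B}\,X+W,\qquad W\sim\mathcal N(0,I_d).$$

Our main result, Theorem 4.8, answers the first question. Up to a factor $1\pm\varepsilon$ in $B$, the bits are almost independent if and only if this observation is indistinguishable from a translate of $W$. We assume only that the total variance of $X$ is bounded below. No relation between $d$ and $m$ is needed, and a version with a constant-factor gap holds at every density. The proof rests on a comparison inequality between random intersections of halfspaces and Gaussian likelihood ratios (Lemma 4.5).

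The theorem confirms the conjecture below a threshold and refutes it above. The threshold is at most of order $\sqrt d$, so independence cannot explain the filter when $m\ge d$ and the density is fixed.

We give two answers to the second question. For every distribution, a sparse hash has asymptotically the same mutual information and reconstruction error as the observation above, and one weighted sum of the projection vectors suffices to attain that error (Theorem 4.10). For isotropic classes, the cross-entropy filter reads exactly this sum, and its worst loss against the optimal decoder has order $1/\log(m/\rho)$ (Theorem 5.1). In that model, naive Bayes is optimal at all hash lengths if and only if the density tends to zero.

## 2 Related Work

The theory of sparse expansive codes has mostly studied approximation and nonparametric estimation. See Dasgupta and Tosh [4], Sinha and Tosh [5], and Asghari, Ram and Sinha [6]. To our knowledge, the joint law of the bits has not been characterised in this literature.

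**Typical projections.** Sudakov [7] and Diaconis and Freedman [8] showed that random projections of high-dimensional data are often nearly Gaussian. For a fixed number of projections, Dümbgen and Del Conte-Zerial [9] gave a necessary and sufficient condition. For a growing number, Meckes [10] found the sharp worst-case threshold $2\log d/\log\log d$, and Reeves [11] proved bounds in terms of moments of inner products. These are the closest precedents of Theorem 4.8. We treat thresholded projections, allow arbitrarily many of them, and locate the threshold of each individual distribution. For uniform data, related estimates arise in the study of random geometric graphs [12, 13].

**Quantised measurements.** Barbier et al. [14] computed mutual information and optimal errors for product priors with $m$ proportional to $d$. Xu and Kabashima [15] analysed nonzero thresholds by the replica method. Niles-Weed and Zadik [16] proved all-or-nothing transitions for noiseless discrete channels under conditions on the overlaps of the prior. Theorem 4.10 needs sparsity but no condition on the prior.

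Kipnis and Reeves [17] showed that the nearest word of a random spherical code is close, in Wasserstein distance, to a Gaussian observation. Our Lemma 4.3 is a total variation counterpart for hashes. The linear statistic it uses is standard [18]. The exchange rate of two units of signal-to-noise ratio per nat appears in Hadar and Shayevitz [19]. The idea that Hebbian rules become efficient for sparse patterns goes back at least to Tsodyks and Feigel'man [20].

**Gaussian comparison.** Lemma 4.5 combines the interpolation of Kahane [21] with the Brownian martingale of a set, as used by Eldan [22]. Neeman [23] proved a related comparison for nonnegatively correlated Gaussian vectors. The auxiliary Lemma 4.4 is in the spirit of the regularity theorem of Shamov [24] for random shifts.

## 3 The CapHash channel

We first recall the hash and the filter, and then introduce the quantities that relate them to Gaussian noise.

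All of $d\ge2$, $m$, $\alpha$ and $\mu$ may vary along a sequence, and limits refer to that sequence. Two laws are *close* if their total variation distance $d_{TV}$ tends to zero. Logarithms are natural, $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $W$ is a standard Gaussian vector independent of everything else.

### 3.1 Previous Methods

**CapHash.** Let $X\sim\mu$ take values in $\mathbb S^{d-1}$. Let $M$ be an independent $m\times d$ standard Gaussian matrix with rows $v_i$. Given a density $\alpha\in(0,1/2]$, put $t=\Phi^{-1}(1-\alpha)$. The hash $H\in\{0,1\}^m$ is

$$H_i=\mathbf 1\{v_i\cdot X\ge t\}.$$

Its weight $|H|$ has mean $\rho=m\alpha$. The case $\alpha=1/2$ is SimHash.

**Cross-entropy filter.** Given two equally likely classes $\mu_\pm$, let $p_\pm(v)=\mu_\pm\{x:v\cdot x\ge t\}$. The filter predicts the sign of

$$\sum_{i=1}^m\left(H_i\log\frac{p_+(v_i)}{p_-(v_i)}+(1-H_i)\log\frac{1-p_+(v_i)}{1-p_-(v_i)}\right).\tag{1}$$

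We use exact frequencies throughout, in order to isolate the effect of the independence assumption.

### 3.2 Entropy and signal-to-noise ratio

Define

$$B=m\Big(\alpha\log\frac1\alpha+(1-\alpha)\log\frac1{1-\alpha}\Big),\qquad J=\frac{m\,\varphi(t)^2}{\alpha(1-\alpha)}.$$

For $y\sim\mathcal N(0,1)$ and $h=\mathbf 1\{y\ge t\}$, we have $\mathbb E[y\mid h]=\varphi(t)(h-\alpha)/(\alpha(1-\alpha))$. Hence $J=m\,\mathbb E(\mathbb E[y\mid h])^2$.

A law with mean $c$ has relative entropy at least $c^2/2$ with respect to $\mathcal N(0,1)$, so $J\le2mI(y;h)=2B$. Combining this with $t\le\varphi(t)/\alpha\le t+1$ gives

$$J\le2B,\qquad J\asymp B\asymp\rho\log\frac1\alpha,\qquad \frac J{2B}\to1\ \text{ as }\alpha\to0.\tag{2}$$

Let $e=(H-\alpha\mathbf 1)/\|H-\alpha\mathbf 1\|$ and $S=M^\top e$. Since $e$ is a function of $MX$,

$$S=\Lambda X+W^\perp,\qquad \Lambda=e\cdot MX,\tag{3}$$

where, given $X$, the vector $W^\perp$ is standard Gaussian on $X^\perp$ and independent of $MX$.

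### 3.3 The Gaussian channel

Let $Y_s=\sqrt s\,X+W$ and $I_\mu(s)=I(X;Y_s)$. For any data $\mathcal D$, write $\operatorname{mmse}(X\mid\mathcal D)=\mathbb E\|X-\mathbb E[X\mid\mathcal D]\|^2$, and put $\operatorname{mmse}_\mu(s)=\operatorname{mmse}(X\mid Y_s)$. We use the identities [25, 26]

$$I_\mu'(s)=\tfrac12\operatorname{mmse}_\mu(s),\qquad \operatorname{mmse}_\mu'(s)=-\mathbb E\operatorname{tr}\big(\operatorname{Cov}(X\mid Y_s)^2\big).\tag{4}$$

## 4 Theoretical results

In this section, we show that the following two properties have the same threshold.

**Definition 4.1.** The hash is *almost independent* if $\mathbb E_M\inf_Q d_{TV}(\operatorname{Law}(H\mid M),Q)\to0$, where $Q$ ranges over product measures on $\{0,1\}^m$.

**Definition 4.2.** A random vector $U$ is *hidden* if the laws of $W+U$ and $W$ are close.

A hidden vector remains hidden after conditioning on an event of probability $1-o(1)$. It also remains hidden under a linear contraction $A$: apply $A$ and add independent $\mathcal N(0,I-AA^\top)$ noise. A hidden scalar tends to zero in probability, by characteristic functions.

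Our first lemma shows that the hash can simulate a Gaussian channel.

**Lemma 4.3.** *Let $\rho\to\infty$ and $s/J\to1-\varepsilon\in(0,1)$. There is a randomised function $Y$ of $(S,|H|)$ whose law given $X=x$ is close to $\mathcal N(\sqrt s\,x,I)$, uniformly in $x$. If $H$ is instead independent of $M$, then $Y\sim\mathcal N(0,I)$ exactly.*

*Proof.* Given $H$, the responses $v_i\cdot x$ are independent truncated normals. Their variances are at most 1, and their third absolute central moments are uniformly bounded. Thus $\Lambda$ has conditional variance $\varsigma^2\le1$ and conditional mean

$$\Lambda_0=\frac{\varphi(t)\,\|H-\alpha\mathbf 1\|}{\alpha(1-\alpha)}.$$

Both depend only on $|H|$. Since $|H|/\rho\to1$ in probability, we have $\Lambda_0/\sqrt J\to1$ and $\max_i|e_i|\to0$ in probability.

Let $g$ be an independent standard normal. By Lyapunov's theorem, $N=\Lambda-\Lambda_0+\sqrt{1-\varsigma^2}\,g$ converges in law to $\mathcal N(0,1)$. Set

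$$\ell=\frac{\sqrt s}{\Lambda_0}\Big(1+\frac{\sqrt{1-\varsigma^2}\,g}{\Lambda_0}\Big)\ \text{ clipped to }[0,1],\qquad Y=\ell S+\sqrt{1-\ell^2}\,W.$$

Given $(\ell,\Lambda)$, the vector $Y$ is standard Gaussian on $x^\perp$ and has an independent $\mathcal N(\ell\Lambda,1-\ell^2)$ component along $x$. Moreover, $1-\ell^2\to\varepsilon$ in probability and $\ell\Lambda-\sqrt s=\sqrt{1-\varepsilon}\,N+o_P(1)$.

A nondegenerate normal law is continuous in its parameters for $d_{TV}$. Hence $x\cdot Y-\sqrt s$ converges to $\mathcal N(0,1)$ in total variation. Its law does not depend on $x$ or $d$, which gives uniformity.

If $H$ is independent of $M$, then $S$ is standard Gaussian and independent of $\ell$, so $Y$ is standard Gaussian. □

The next lemma finds a centre for a vector whose differences are hidden.

**Lemma 4.4.** *Let $U,U'$ be independent copies of a compactly supported random vector, and suppose that $U-U'$ is hidden. There are sets $G$ with $\Pr[U\in G]\to1$ such that, for $b=\mathbb E[U\mid U\in G]$, the vector $(U-b)/4$ is hidden and*

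$$\mathbb E\big[\langle U-b,U'-b\rangle^2\mid U,U'\in G\big]\to0.$$

*If $U$ itself is hidden, then the hypothesis holds and $\langle U,U'\rangle\to0$ in probability.*

*Proof.* Let $\Delta=U-U'$, and let $\delta\to0$ be a positive upper bound on $d_{TV}(W+\Delta,W)$. The density of $W+\Delta/4$ with respect to the law of $W$ is

$$L(y)=\mathbb E\exp\big(\Delta\cdot y/4-\|\Delta\|^2/32\big).$$

This function is convex and even, so $A=\{L\le1+\sqrt\delta\}$ is convex and symmetric. Since $\mathbb E(L(W)-1)_+\le\delta$, we have $\Pr[W\notin A]\le\sqrt\delta$, and therefore $\Pr[W+\Delta\notin A]\le2\sqrt\delta$.

The set $K=\{z:\Pr[W+z\in A]\ge1-\delta^{1/4}\}$ is symmetric, and it is convex by log-concavity of Gaussian measure. Markov's inequality gives $\Pr[\Delta\notin K]\le2\delta^{1/4}$. So some translate $G$ of $K$ has $\Pr[U\notin G]\le2\delta^{1/4}$.

Take $u,u'\in G$ and $z=(u-u')/4$. A Gaussian change of variables gives

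$$1+\sqrt\delta\ \ge\ \mathbb E[(L\mathbf 1_A)(W+z)]=\mathbb E_\Delta\big[e^{z\cdot\Delta/4}\Pr_W[W+z+\Delta/4\in A]\big].$$

When $U,U'\in G$, the vector $z+\Delta/4$ is an average of four points of $K$, so it lies in $K$. Thus four independent copies conditioned to lie in $G$ satisfy

$$\mathbb E\exp\big(\langle U_1-U_2,U_3-U_4\rangle/16\big)\le1+o(1).$$

Apply Jensen's inequality in $(U_2,U_4)$, or in $(U_1,U_4)$. We get $\mathbb E\exp(\pm\langle U_1-b,U_3-b\rangle/16)\le1+o(1)$. With the plus sign, the left side equals $1+\chi^2(W+(U_1-b)/4\,\|\,W)$, so $(U-b)/4$ is hidden. Averaging the two signs and using $\cosh w\ge1+w^2/2$ gives the second moment bound.

If $U$ is hidden, so is $U-U'$, by the triangle inequality. Then $U/4$ and $(U-b)/4$ are both hidden, which forces $\|b\|\to0$. Hence $b\cdot U\to0$ in probability, and the last claim follows by expanding $\langle U-b,U'-b\rangle$. □

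We now come to the main step. A constraint of probability $e^{-b}$ should reveal no more than a Gaussian observation with signal-to-noise ratio $2b$. The next lemma makes this precise for arbitrary mixtures of such constraints.

**Lemma 4.5.** *Let $\Gamma$ be an $m\times k$ standard Gaussian matrix and $\nu$ a probability measure. To each $x$ attach measurably a unit vector $\xi_x\in\mathbb R^k$, a number $s_x>1$, and an orthant $O_x=\{y:y_i\ge c_{x,i}\text{ for all }i\}$ of standard Gaussian measure $e^{-b_x}$. Put*

$$Z=\int e^{b_x}\mathbf 1\{\Gamma\xi_x\in O_x\}\,d\nu,\qquad Z^G=\int e^{\sqrt{s_x}\,W\cdot\xi_x-s_x/2}\,d\nu,$$

*and let $f(z)=\sqrt{1+(z-1)^2}-1$. For every $\eta\in(0,1)$,*

$$\begin{aligned}\mathbb Ef(Z)\le\ &\mathbb Ef(Z^G)+\frac12\iint\min\{1,\sqrt{s_xs_{x'}}\,|\xi_x\cdot\xi_{x'}|\}\,d\nu\,d\nu\\&+2\int\min\big\{1,e^{\eta(b_x-(1-\eta)(s_x-1)/2)}\big\}\,d\nu.\end{aligned}$$

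*Proof.* We use $|f'|\le1$ and $0\le f''\le1$. It suffices to treat finitely supported $\nu$. The general case follows by applying the bound to empirical measures and using the law of large numbers in $L^1$.

*A martingale for each constraint.* Let $(\Gamma_\tau)_{\tau\in[0,1]}$ be a matrix Brownian motion with $\Gamma_1=\Gamma$, and define

$$N_x(\tau)=e^{b_x}\Pr[\Gamma_1\xi_x\in O_x\mid\Gamma_\tau]=e^{b_x}\prod_i\Phi\Big(\frac{(\Gamma_\tau\xi_x)_i-c_{x,i}}{\sqrt{1-\tau}}\Big).$$

This martingale starts at 1 and is bounded by $e^{b_x}$. For $\tau<1$ it satisfies $dN_x=N_x\,D_x\cdot d(\Gamma_\tau\xi_x)$, where $D_x\in\mathbb R^m$ has nonnegative coordinates.

Let $C_x(\tau)=\int_0^\tau\|D_x\|^2$. Let $\vartheta_x$ be the first time that $C_x$ reaches $s_x-1$, or 1 if there is no such time. The process $N_x^{1-\eta}e^{\eta(1-\eta)C_x/2}$ is a nonnegative local martingale, and $N_x^\eta\le e^{\eta b_x}$. Therefore

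$$\mathbb E|N_x(1)-N_x(\vartheta_x)|\le2\,\mathbb E[N_x(\vartheta_x);\vartheta_x<1]\le2\min\big\{1,e^{\eta b_x-\eta(1-\eta)(s_x-1)/2}\big\}.$$

At the cost of the last term of the lemma, we may thus stop each $N_x$ at $\vartheta_x$ and set $D_x=0$ afterwards. We do so from now on.

*Interpolation.* Let $T_x=s_x-C_x\in[1,s_x]$, and set

$$Z_x(\tau)=\nu_xN_x\,e^{\sqrt{T_x}\,W\cdot\xi_x-T_x/2},\qquad Z(\tau)=\sum_xZ_x(\tau).$$

Then $Z(0)=Z^G$. Jensen's inequality in $W$ gives $\mathbb Ef(\sum_x\nu_xN_x(1))\le\mathbb Ef(Z(1))$. It remains to bound $\mathbb Ef(Z(1))-\mathbb Ef(Z(0))$. We have

$$dZ_x=Z_x\,D_x\cdot d(\Gamma_\tau\xi_x)-\tfrac12Z_x\|D_x\|^2\Big(\frac{W\cdot\xi_x}{\sqrt{T_x}}-1\Big)d\tau.$$

Write $r_{xx'}=\xi_x\cdot\xi_{x'}$. Gaussian integration by parts in $W$ gives

$$\mathbb E_W\Big[f'(Z)Z_x\Big(\frac{W\cdot\xi_x}{\sqrt{T_x}}-1\Big)\Big]=\sum_{x'}r_{xx'}\sqrt{\frac{T_{x'}}{T_x}}\ \mathbb E_W[f''(Z)Z_xZ_{x'}].$$

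The processes $N_x$, $C_x$ and $T_x$ are bounded, so the stochastic integrals have mean zero. Itô's formula now yields

$$\mathbb Ef(Z(1))-\mathbb Ef(Z(0))=\frac12\sum_{x,x'}\mathbb E\int_0^1f''(Z)\,Z_xZ_{x'}\,r_{xx'}A_{xx'}\,d\tau,\tag{5}$$

where

$$A_{xx'}=D_x\cdot D_{x'}-\frac12\Big(\|D_x\|^2\sqrt{\frac{T_{x'}}{T_x}}+\|D_{x'}\|^2\sqrt{\frac{T_x}{T_{x'}}}\Big).$$

By Cauchy–Schwarz and AM–GM, $A_{xx'}\le0$. So pairs with $r_{xx'}\ge0$ contribute nothing positive to (5).

*Negatively correlated pairs.* If $r_{xx'}<0$, the integrand is nonnegative, so we may replace $f''$ by 1. Note that

$$\mathbb E_W[Z_xZ_{x'}]=\nu_x\nu_{x'}N_xN_{x'}\exp\big(r_{xx'}\sqrt{T_xT_{x'}}\big).$$

The drift of this process is the process itself multiplied by $r_{xx'}A_{xx'}$. The pair therefore contributes at most $\frac12(\mathbb E[Z_xZ_{x'}](1)-\mathbb E[Z_xZ_{x'}](0))$.

Since $D_x\cdot D_{x'}\ge0$ and $r_{xx'}<0$, the product $N_xN_{x'}$ is a supermartingale. Thus $\mathbb E[Z_xZ_{x'}](1)\le\nu_x\nu_{x'}$, and the contribution is at most

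$$\tfrac12\nu_x\nu_{x'}\big(1-e^{-|r_{xx'}|\sqrt{s_xs_{x'}}}\big).$$

Summing over pairs completes the proof. □

A class need not be centred at the origin, so we treat the direction of its centre separately. For $|u|<1$, let $R_u$ be the law of $(g,h)$, where $h=\mathbf 1\{ug+\sqrt{1-u^2}\,g'\ge t\}$ and $g,g'$ are independent standard normals.

**Lemma 4.6.** *There is an absolute constant $C$ with the following properties. If $1-u^2$ and $1-u_0^2$ are at least $\sigma_0^2$, then*

$$d_{TV}(R_u^{\otimes m},R_{u_0}^{\otimes m})\le C\sigma_0^{-3/2}\sqrt B\,|u-u_0|.$$

*Under $R_{u_0}^{\otimes m}$, the variable $b_0=-\sum_i\log R_{u_0}(h_i\mid g_i)$ has mean at most $B-u_0^2J/2$ and variance at most $CB^2/\rho$.*

*Proof.* Put $\sigma_u=\sqrt{1-u^2}$, $w=(t-ug)/\sigma_u$ and $\zeta=(g-ut)/\sigma_u$. Then

$$\partial_uw=-\zeta/\sigma_u^2,\qquad w=\sigma_ut-u\zeta,\qquad\varphi(g)\varphi(w)=\varphi(t)\varphi(\zeta).$$

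Since $\varphi(w)/(\Phi(w)\Phi(-w))\le C(1+|w|)$, the Fisher information of $R_u$ satisfies

$$\mathbb E\frac{(\partial_uw)^2\varphi(w)^2}{\Phi(w)\Phi(-w)}\le\frac{C\varphi(t)}{\sigma_u^3}\int\zeta^2(1+t+|\zeta|)\varphi(\zeta)\,d\zeta\le\frac{C'B}{m\sigma_u^3}.$$

Hellinger distance is at most the integral of the square root of Fisher information. This proves the first claim.

The mean of $b_0$ is $B-mI(g;h)$. As in section 3.2, $I(g;h)\ge\frac12\mathbb E(\mathbb E[g\mid h])^2=u_0^2J/(2m)$.

For the variance, let $q=R_{u_0}(1\mid g)$, so that $\mathbb Eq=\alpha$. Splitting at $q=\alpha^3$ shows that $q\log^2q\le9q\log^2(1/\alpha)+C\alpha$. Also $(1-q)\log^2(1-q)\le q$. Hence $\operatorname{Var}b_0\le C\rho\log^2(1/\alpha)\le CB^2/\rho$. □

The filter uses the product of the true marginals, and a vanishing fraction of outliers can distort that product. The last lemma shows that discarding such a fraction is enough.

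**Lemma 4.7.** *If $\int\pi_x^{\otimes m}d\mu(x)$ is close to $\pi^{\otimes m}$, there is a probability measure $\mu'\le(1+o(1))\mu$ such that $(\int\pi_x\,d\mu')^{\otimes m}$ is close to $\pi^{\otimes m}$.*

*Proof.* Let $\delta\to0$ be a positive bound on the given distance, and put $R=\delta^{-1/6}$. Let $\Psi$ be the convex set of functions $\psi$ with $|\psi|\le1$ and $\pi(\psi^2)\le1/m$.

Fix $\psi\in\Psi$. Let $T$ and $V$ be the sums of $\psi-\pi(\psi)$ and of $\psi^2$ over the $m$ coordinates. Under $\pi^{\otimes m}$ we have $\mathbb ET=0$, $\mathbb ET^2\le1$ and $\mathbb EV\le1$. Under $\pi_x^{\otimes m}$, call their means $T_x$ and $V_x$. Both variances are then at most $V_x$.

Let $G=\{x:V_x\le R,\ |T_x|\le R\}$. For $x\notin G$ and $R\ge8$, Chebyshev's inequality gives $\max(V,|T|)\ge R/2$ with probability at least $1/2$. Thus $\mu(G^c)\le2(2/R+4/R^2+\delta)$.

Let $\tilde T$ be $T$ clipped to $[-R^3,R^3]$. Under the mixture,

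$$\mathbb E[|T-\tilde T|\mathbf 1_G]\le2/R,\qquad|\mathbb E\tilde T|\le R^{-3}+2R^3\delta,\qquad\mathbb E\tilde T^2\le2.$$

By Cauchy–Schwarz on $G^c$, there is $\eta\to0$, independent of $\psi$, such that $\mu(G^c)\le\eta$ and $\int_GT_x\,d\mu\le\eta$.

The weights $0\le w\le1$ with $\int w\,d\mu\ge1-\eta$ form a convex, weak-* compact set, and $\int wT_x\,d\mu$ is bilinear in $(w,\psi)$. By the minimax theorem, a single weight $w$ makes this integral at most $\eta$ for all $\psi\in\Psi$.

Let $\mu'\propto w\mu$ and $\pi'=\int\pi_x\,d\mu'$. Then $m(\pi'(\psi)-\pi(\psi))\le2\eta$ on $\Psi$. Identify measures with densities and put $E=m\int(\pi'-\pi)^2/(\pi'+\pi)$. The function

$$\psi=\min\{1,E^{-1/2}\}\,\frac{\pi'-\pi}{\pi'+\pi}$$

belongs to $\Psi$, so $\min\{E,\sqrt E\}\le2\eta$. Subadditivity of squared Hellinger distance gives $d_{TV}(\pi'^{\otimes m},\pi^{\otimes m})^2\le E\to0$. □

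We can now locate the independence threshold.

**Theorem 4.8.** *Let $\rho\to\infty$, and suppose that $\sigma^2=1-\|\mathbb EX\|^2$ is bounded away from zero. Fix $\varepsilon\in(0,1)$ and put $J^+=J+(2B-J)/\sigma^2$.*

*(a) If the hash is almost independent, then $\sqrt{(1-\varepsilon)J}\,(X-a)$ is hidden for some deterministic vector $a$.*

*(b) If $\sqrt{(1+\varepsilon)J^+}\,(X-a)$ is hidden for some deterministic $a$, then the hash is almost independent. More precisely, the law of $(M,H)$ is close to the law $Q_a$ under which, given $M$, the bits are independent with*

$$\Pr[H_i=1\mid M]=\Phi\Big(\frac{v_i\cdot a-t}{\sqrt{1-\|a\|^2}}\Big).$$

*The same holds with these probabilities replaced by $\mu'\{x:v_i\cdot x\ge t\}$, for some probability measure $\mu'\le(1+o(1))\mu$.*

*If $\alpha\to0$, both $J$ and $J^+$ equal $(2+o(1))B$.*

*Proof.* The final sentence follows from (2).

(a) Let $s=(1-\varepsilon)J$, and form 64 blocks of $\lfloor m/64\rfloor$ rows each. If $\operatorname{Law}(H\mid M)$ is within $\delta$ of a product measure, then the joint law of the blocks of bits is within $65\delta$ of the product of their laws. The law of each block depends only on its own rows. So the joint law of the 64 blocks of $(M,H)$ is close to the product of its marginals.

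Apply Lemma 4.3 to each block. It follows that the joint law of

$$Y_j=\sqrt{s/64}\,X+W_j,\qquad1\le j\le64,$$

is also close to the product of its marginals.

The vector $(\sum_{j\le32}Y_j-\sum_{j>32}Y_j)/8$ is exactly standard Gaussian. Replacing the last 32 vectors by an independent copy of that group changes its law by $o(1)$, and turns it into $W+\frac12\sqrt s\,(X-X')$. By Lemma 4.4, $\sqrt{s/64}\,(X-a)$ is hidden for some $a$.

The vectors $Y_j-\sqrt{s/64}\,a$ are therefore jointly close to independent standard Gaussians. Their sum divided by 8 has the law of $W+\sqrt s\,(X-a)$, which proves (a).

(b) Let $s=(1+\varepsilon)J^+\ge2B$. Every one-dimensional projection of $\sqrt s\,(X-a)$ tends to zero in probability. Projecting on $\mathbb EX-a$ and using that $X$ is bounded gives $\|\mathbb EX-a\|\to0$.

Write $a=u_0\hat a$ with $u_0=\|a\|$ and $\hat a$ a unit vector. Decompose

$$x=u_x\hat a+\sigma_x\xi_x,\qquad\sigma_x=\sqrt{1-u_x^2},$$

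where $\xi_x\perp\hat a$ is a unit vector. After removing a set of mass $o(1)$, we may assume that $\sqrt s\,|u_x-u_0|\to0$ uniformly in $x$. In particular, $\sigma_x^2=\sigma^2+o(1)$.

Put $g=M\hat a$, and let $\Gamma$ be the restriction of $M$ to $\hat a^\perp$. Under $Q_a$, we have $(g,H)\sim R_{u_0}^{\otimes m}$, and $\Gamma$ is an independent standard Gaussian matrix. Change the sign of each row of $\Gamma$ with $H_i=0$. This preserves the description of $Q_a$.

Given $X=x$, we have $(g,H)\sim R_{u_x}^{\otimes m}$, and $\Gamma$ is a standard Gaussian matrix conditioned on $\Gamma\xi_x\in O_x$. Here $O_x$ is an orthant as in Lemma 4.5, with

$$b_x=-\sum_i\log R_{u_x}(H_i\mid g_i).$$

The density of $\operatorname{Law}(M,H)$ with respect to $Q_a$ is thus

$$L=\int\frac{dR_{u_x}^{\otimes m}}{dR_{u_0}^{\otimes m}}\ e^{b_x}\mathbf 1\{\Gamma\xi_x\in O_x\}\,d\mu(x).$$

Let $Z$ be the same integral without its first factor. By Lemma 4.6, that factor tends to 1 in $L^1(Q_a)$, uniformly in $x$. The rest of the integrand has conditional mean 1 given $(g,H)$. Hence $\mathbb E_{Q_a}|L-Z|\to0$.

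Apply Lemma 4.5 conditionally on $(g,H)$, with $s_x=s\sigma_x^2$. Each of its three terms vanishes in expectation:

- The vector $U=\sqrt{s_X}\,\xi_X$ is a projection of $\sqrt s\,(X-a)$, so it is hidden. Since $Z^G$ is the likelihood ratio of $W+U$ against $W$, we get $\mathbb Ef(Z^G)\to0$.
- The second term vanishes because $\langle U,U'\rangle\to0$ in probability, by Lemma 4.4.
- For the third term, put $B_0=B-u_0^2J/2\ge(1-u_0^2)B$. The first factor in $L$ equals $e^{b_0-b_x}$, so $b_x-b_0\to0$ in probability. Lemma 4.6 then gives $b_x\le B_0+o_P(B)$. The definition of $J^+$ gives $s_x/2=(1+\varepsilon)B_0+o(B)$. It suffices to fix $\eta>0$ with $(1-\eta)(1+\varepsilon)>1$.

Thus $\mathbb Ef(Z)\to0$, and $Z\to1$ in probability. Since $Z\ge0$ has mean 1, the convergence holds in $L^1$. So $\operatorname{Law}(M,H)$ is close to $Q_a$.

The claim about $\mu'$ is Lemma 4.7, with $\pi_x$ the law of one pair $(v_i,H_i)$ given $X=x$. □

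Below the threshold, the theorem supplies the justification sought in [1].

**Corollary 4.9.** *Suppose that two equally likely classes satisfy the hypotheses of Theorem 4.8(b), with centres $a_\pm$. The cross-entropy filter built from $\mu'_\pm$ has, up to $o(1)$, the smallest error of any function of $(M,H)$. Up to $o(1)$, this error depends on the classes only through $a_\pm$.*

*Proof.* The filter is the optimal test between two product laws. These are close both to the true laws and to $Q_{a_\pm}$. □

The second conclusion is a limitation: in this regime the hash sees nothing of a class beyond its centre. We next show that the Gaussian channel continues to describe a sparse hash above the threshold.

**Theorem 4.10.** *Let $\alpha\to0$ and $\rho\to\infty$. For arbitrary distributions $\mu$ on $\mathbb S^{d-1}$,*

$$I(X;M,H)=I_\mu(2B)+o(B).$$

*Moreover, for every fixed $\varepsilon\in(0,1)$,*

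$$\begin{aligned}\operatorname{mmse}_\mu(2(1+\varepsilon)B)-o(1)&\le\operatorname{mmse}(X\mid M,H)\\&\le\operatorname{mmse}(X\mid S,|H|)\le\operatorname{mmse}_\mu(2(1-\varepsilon)B)+o(1).\end{aligned}$$

*Proof.* The last inequality follows from Lemma 4.3 and (2), since the loss is bounded. The middle one is immediate.

For the rest, we first check that simulation preserves information. Let $s\to\infty$, and let the law of $Y$ given $X=x$ be close to $\mathcal N(\sqrt s\,x,I)$, uniformly in $x$. We claim that

$$I(X;Y)\ge I_\mu(s)-o(s),\qquad \operatorname{KL}(Y\|W)\ge s/2-I_\mu(s)-o(s).\tag{6}$$

Put $L_x(y)=e^{\sqrt s\,x\cdot y-s/2}$ and $L=\int L_x\,d\mu$. Let $\iota$ be $\log(L_x/L)$ for the first bound and $\log L$ for the second. In the exact Gaussian channel, $\mathbb E\iota$ equals $I_\mu(s)$ and $s/2-I_\mu(s)$, respectively. In that channel we also have $\mathbb EL_X=e^s$, $\mathbb EL\le e^s$ and $\mathbb EL^{-1}=1$. These imply $\mathbb E(\iota-2s)_+\le2$.

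The function $F=\min\{\iota_+,2s\}$ therefore has mean at least $\mathbb E\iota-o(s)$ under the law of $(X,Y)$. Also $\mathbb Ee^F\le2$ under the reference law, which is $\mu\otimes\operatorname{Law}(Y)$ in the first case and $\operatorname{Law}(W)$ in the second. The Donsker–Varadhan inequality gives (6).

Now let $Q$ be the law under which $M$ is standard Gaussian and $H$ consists of independent Bernoulli$(\alpha)$ bits, independent of $M$. Given $X=x$, the law of $(M,H)$ has relative entropy exactly $B$ with respect to $Q$. Hence

$$I(X;M,H)=B-\operatorname{KL}(\operatorname{Law}(M,H)\|Q).$$

Take $s=2(1-\varepsilon)B$. Both parts of Lemma 4.3, data processing and (6) give

$$I_\mu(s)-o(B)\le I(X;M,H)\le I_\mu(s)+\varepsilon B+o(B).$$

By (4), $I_\mu$ is $\frac12$-Lipschitz. Letting $\varepsilon\downarrow0$ proves the information formula.

Finally, add an independent Gaussian observation $Y'$ of $X$ with signal-to-noise ratio $2\varepsilon B$. Combining it linearly with the simulated observation and using (6) as above gives

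$$I(X;M,H,Y')\ge I_\mu(2(1+\varepsilon)B)-o(B).$$

The information formula and (4) then imply

$$I(X;Y'\mid M,H)\ge\varepsilon B\operatorname{mmse}_\mu(2(1+\varepsilon)B)-o(B).$$

On the other hand, comparing $Y'$ with $\mathcal N(\sqrt{2\varepsilon B}\,\mathbb E[X\mid M,H],I)$ shows that $I(X;Y'\mid M,H)\le\varepsilon B\operatorname{mmse}(X\mid M,H)$. This proves the first inequality. □

Thus, for any distribution, one matrix–vector product followed by the optimal Gaussian denoiser inverts a sparse hash as well as any algorithm, up to an arbitrarily small relative change in length.

## 5 Examples

We first evaluate the threshold for some distributions. We then study the filter far above it.

### 5.1 Results on Independence

Assume the standing hypotheses of Theorem 4.8.

**All distributions.** Almost independence forces $B=o(\sqrt d)$. Indeed, by part (a), Lemma 4.4 applies to $U=\sqrt{J/2}\,X$. It gives $J^2\operatorname{tr}\Sigma^2\to0$, where $\Sigma$ is the covariance of $X$ after removing mass $o(1)$. But $\operatorname{tr}\Sigma^2\ge(\sigma^2-o(1))^2/d$.

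**Uniform data.** Here $B=o(\sqrt d)$ is also sufficient, at every density. This follows from part (b), since

$$\chi^2(W+\sqrt s\,X\,\|\,W)=\mathbb Ee^{sX\cdot X'}-1\le e^{s^2/2d}-1.$$

**Sparse data.** Let $X$ have $k=\lfloor d^{1-\beta}\rfloor$ uniformly chosen coordinates equal to $1/\sqrt k$, where $\beta\in(1/2,1)$. Put

$$r^*(\beta)=\begin{cases}\beta-1/2,&\beta\le3/4,\\(1-\sqrt{1-\beta})^2,&\beta>3/4.\end{cases}$$

The sparse detection boundary [27, 28, 29] states that $\sqrt{2rk\log d}\,X$ is hidden for $r<r^*(\beta)$ and is detectable with vanishing error for $r>r^*(\beta)$.

Recentring does not change this. If $\sqrt s\,(X-a)$ is hidden with $s\asymp k\log d$, then projecting on $a$ and using $\mathbb E(\hat a\cdot X)^2\le k/d$ gives $\sqrt s\,\|a\|\to0$.

For $\alpha\to0$, independence therefore has a sharp threshold at $B=r^*(\beta)\,k\log d$. This is strictly below the entropy of the data, which is $(\beta+o(1))k\log d$.

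### 5.2 Results on Isotropic Classes

Fix $\lambda>0$ and a unit vector $\theta$. Let the two classes have densities proportional to $\exp(\pm\lambda\sqrt d\,\theta\cdot x)$ on the sphere. This is the spherical form of a mixture of two isotropic Gaussians, and its Bayes error given $X$ tends to $\Phi(-\lambda)$.

Let $\operatorname{err}_{\rm CE}$ be the error of the filter (1), and let $\operatorname{err}_*$ be the smallest error of any function of $(M,H)$. The proof below shows that beating chance requires $B$ of order at least $d$, where the bits are no longer almost independent.

**Theorem 5.1.** *Fix $\alpha\in(0,1/2]$ and put*

$$\omega=\frac\rho J=\frac{\alpha^2(1-\alpha)}{\varphi(t)^2}\asymp\frac1{\log(1/\alpha)}.$$

*There is $c_\lambda>0$, depending only on $\lambda$, such that*

$$c_\lambda\,\omega\ \le\ \limsup_{d\to\infty}\ \sup_{m\ge1}\ (\operatorname{err}_{\rm CE}-\operatorname{err}_*)\ \le\ \lambda\,\omega.$$

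*Proof.* Take any sequence $m=m(d)$ and pass to a subsequence with $J/d\to\kappa\in[0,\infty]$. Put $\delta=\lim\rho/d=\omega\kappa$ and $q=\kappa/(1+\kappa)$, with $q=1$ if $\kappa=\infty$.

Let $\mathbb E_0$ refer to uniform $X$, and let $z=\sqrt d\,\theta\cdot X$. The class densities $e^{\pm\lambda z}/\mathbb E_0e^{\lambda z}$ are bounded in $L^2$, and $\mathbb E_0e^{\lambda z}\to e^{\lambda^2/2}$.

Suppose that a rotation-equivariant unit vector $\hat x(M,H)$ satisfies $\hat x\cdot X\to\sqrt{q'}$ in probability. For uniform $X$, the pair $(z,\sqrt d\,\theta\cdot\hat x)$ then tends to a standard normal pair with correlation $\sqrt{q'}$. Changing measure shows that

$$\sqrt d\,\theta\cdot\hat x\Rightarrow\mathcal N(\pm\lambda\sqrt{q'},1)\quad\text{in class }\pm.\tag{7}$$

So the sign of $\theta\cdot\hat x$ has limiting error $\Phi(-\lambda\sqrt{q'})$. By (3), this applies to $\hat x=S/\|S\|$ with $q'=q$.

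*Step 1: if $\kappa>0$, the filter agrees with the sign of $\theta\cdot S$ with probability tending to 1.*

For a row $v$, put $g=\theta\cdot v$. Call $v$ typical if $|g|\le\log d$ and $|\|v\|^2/d-1|\le d^{-1/4}$. The probability that a row is atypical decays faster than every power of $d$.

With $c=g/\|v\|$, write $z=cy+\sqrt{1-c^2}\,z'$. Here $y$ and $z'$ are $\sqrt d$ times the coordinates of $X$ along $v$ and along a direction orthogonal to $v$. By symmetry in $z'$,

$$p_+(v)-p_-(v)=\frac{2\,\mathbb E_0\big[\sinh(\lambda cy)\cosh(\lambda\sqrt{1-c^2}\,z');\ y\ge t\sqrt d/\|v\|\big]}{\mathbb E_0e^{\lambda z}}.$$

The pair $(y,z')$ tends to two independent standard normals and has bounded exponential moments. So, uniformly over typical rows,

$$p_\pm(v)=\alpha+o(1),\qquad\sqrt d\,(p_+(v)-p_-(v))=2\lambda\varphi(t)\,g\,(1+o(1)).$$

Thus $\sqrt d$ times the summand of (1) equals

$$\frac{2\lambda\varphi(t)}{\alpha(1-\alpha)}\,g\,(h-\alpha)+\mathcal R(v,h),\tag{8}$$

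where $|\mathcal R|\le o(1)|g|$ on typical rows. On the other rows $|\mathcal R|=O(d+|g|)$, because the ratio of the class densities lies between $e^{-2\lambda\sqrt d}$ and $e^{2\lambda\sqrt d}$. (We set the summand to zero for a bit value that is impossible in both classes.)

The function $\mathcal R(\cdot,h)$ is odd under reflection in $\theta^\perp$. If $\tilde x$ is the reflection of $x$, it follows that

$$\mathbb E[\mathcal R\mid X=x]=\tfrac12\,\mathbb E\big[\mathcal R(v,\mathbf 1\{v\cdot x\ge t\})-\mathcal R(v,\mathbf 1\{v\cdot\tilde x\ge t\})\big].$$

Given $g$, the two bits differ with probability $O(|g|\,|\theta\cdot x|)$, provided $|\theta\cdot x|\le1/2$. Hence $\mathcal R$ has conditional mean $o(1)(1+|z|)/\sqrt d$ and conditional variance $o(1)$. The remainders therefore sum to $o_P(m/\sqrt d+\sqrt m)$.

The main terms of (8) sum to $\sqrt d\,\theta\cdot S/\|S\|$ times a positive factor of order $m/\sqrt d+\sqrt m$. By (7), the two signs agree with probability tending to 1. Thus $\operatorname{err}_{\rm CE}\to\Phi(-\lambda\sqrt q)$.

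*Step 2: no decoder does much better.* We show that

$$\liminf\operatorname{err}_*\ge\Phi(-\lambda\sqrt{q^*}),\qquad q^*=\min\{1,(1+5\omega)q\}.\tag{9}$$

If $\delta\ge1/5$, then $q^*=1$, and (9) follows by revealing $X$. Assume $\delta<1/5$, and work with uniform $X$.

Give the decoder $\mathcal D=(M,H,Y_s)$, and let $\bar x$ and $\Sigma$ be the posterior mean and covariance of $X$. Applying (4) conditionally on $(M,H)$ gives $\int_0^\infty\mathbb E\operatorname{tr}\Sigma^2\,ds\le1$. So we may choose $s\le\sqrt d$ with $\mathbb E\operatorname{tr}\Sigma^2\to0$. Such side channels are a standard device, used for instance in [14].

The optimal error given $\mathcal D$ is $\frac12\mathbb E_0\min(L_+,L_-)$, where $L_\pm=\mathbb E_0[e^{\pm\lambda z}\mid\mathcal D]/\mathbb E_0e^{\lambda z}$. It does not depend on $\theta$, so we may average over uniform $\theta$. Put

$$\tilde L_\pm=\exp\big(\pm\lambda\sqrt d\,\theta\cdot\bar x-\lambda^2\|\bar x\|^2/2\big).$$

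We have $\mathbb E_\theta e^{\sqrt d\,\theta\cdot w}=e^{\|w\|^2/2}+o(1)$ uniformly for bounded $w$. Hence, for independent posterior samples $X',X''$,

$$\mathbb E(L_\pm-\tilde L_\pm)^2=\mathbb E\big[e^{\lambda^2X'\cdot X''}-2e^{\lambda^2X'\cdot\bar x}+e^{\lambda^2\|\bar x\|^2}\big]+o(1).$$

Both inner products have conditional mean $\|\bar x\|^2$ and conditional variance at most $\operatorname{tr}\Sigma^2+2\|\Sigma\|$. So the right side tends to zero. The optimal error is therefore

$$\mathbb E\,\Phi(-\lambda\|\bar x\|)+o(1)\ \ge\ \Phi\Big(-\lambda\sqrt{\mathbb E\|\bar x\|^2}\Big)+o(1),$$

by convexity of $r\mapsto\Phi(-\lambda\sqrt r)$.

Revealing more can only increase $\mathbb E\|\bar x\|^2$. Let $V$ be the matrix of the $N=|H|$ active rows, and reveal their responses $\mathbf y=VX$. Given $\mathcal F=(H,V,\mathbf y)$, we have

$$X=x_0+\sqrt{1-q_0}\,\xi.$$

Here $x_0$ is the known projection of $X$ on the row space of $V$, $q_0=\|x_0\|^2$, and $\xi$ is uniform on the unit sphere of $\ker V$. Uniformity holds because the probability that the other rows are inactive does not depend on $X$.

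Write $V=\mathbf yX^\top+G$, where $G$ is standard Gaussian on $X^\perp$ and independent of $\mathbf y$. The Sherman–Morrison formula gives

$$\frac{q_0}{1-q_0}=\mathbf y^\top(GG^\top)^{-1}\mathbf y\ \overset{\rm law}=\ \frac{\|\mathbf y\|^2}{\chi^2_{d-N}}.$$

Each active response has second moment at most $(\varphi(t)/\alpha)^2+1$, so $\|\mathbf y\|^2/d\le\kappa+\delta+o_P(1)$. Consequently $1-q_0\ge(1-\delta)/(1+\kappa)-o_P(1)$.

The remaining data are the inactive rows and $Y_s$. Given $X$ and $\mathcal F$, their relative entropy with respect to standard Gaussians is at most

$$m\log\frac1{1-\alpha}+\frac s2\le2\rho+\sqrt d.$$

This bounds the information they carry about $\xi$. Since $\mathbb E[e^{w\cdot\xi}\mid\mathcal F]\le e^{\|w\|^2/2(d-N)}$, the Donsker–Varadhan inequality gives

$$\mathbb E\big[\|\mathbb E[\xi\mid\mathcal F,\mathcal D]\|^2\ \big|\ \mathcal F\big]\le\frac{2(2\rho+\sqrt d)}{d-N}=\frac{4\delta}{1-\delta}+o_P(1).$$

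Combining these estimates,

$$1-\mathbb E\|\bar x\|^2\ge\frac{1-5\delta}{1+\kappa}-o(1)=1-(1+5\omega)q-o(1),$$

which proves (9).

If $\kappa=0$, then $\operatorname{err}_*\to1/2$, and so every rule has limiting error $1/2$. Otherwise, Step 1 and (9) bound the limiting excess error by

$$\frac{\lambda(q^*-q)}{2\sqrt{2\pi q}}\le\frac{5\lambda\omega}{2\sqrt{2\pi}}\le\lambda\omega.$$

*Step 3: a decoder that does better.* Choose $m$ so that $\kappa=1$. Then $q=1/2$ and $\delta=\omega\le\pi/2$. Let $\bar v$ be the mean of the active rows, and put

$$K=\sum_{i:H_i=1}(v_i-\bar v)(v_i-\bar v)^\top.$$

Choose an orthonormal basis of the vectors in $\mathbb R^m$ that are supported on the active indices and sum to zero. These vectors are orthogonal to $e$. Hence $K=\sum_{j<N}w_jw_j^\top$ with $w_j=y_jX+g_j$, where the $g_j$ are independent standard Gaussians on $X^\perp$, independent of $W^\perp$ and $MX$. Moreover,

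$$\frac1d\sum_jy_j^2\to\delta\varsigma_t^2,$$

where $\varsigma_t^2\le1-2/\pi<1/2$ is the variance of a standard normal conditioned to exceed $t$.

By (3), $KS=\sum_jw_j(\Lambda y_j+g_j\cdot W^\perp)$, and both $\Lambda$ and $\|W^\perp\|$ equal $(1+o_P(1))\sqrt d$. By the law of large numbers, $KS/d^{3/2}$ has limiting component $\delta\varsigma_t^2$ along $X$ and limiting component $\delta$ along $W^\perp$. Its remaining part is conditionally Gaussian, with limiting squared norm $\delta(1+\varsigma_t^2)$.

Let $\hat x$ be the unit vector along $S-KS/(8d)$. Then $\hat x\cdot X\to\sqrt{q'}$, where

$$\frac{q'}{1-q'}=\frac{(1-\delta\varsigma_t^2/8)^2}{(1-\delta/8)^2+\delta(1+\varsigma_t^2)/64}\ge1+\frac\delta{16}.$$

For the inequality, use $\delta\le2$ and $\varsigma_t^2\le1/2$: the denominator is at most 1, and the numerator exceeds it by at least $\delta/16$.

Thus $q'\ge1/2+c\omega$ for an absolute constant $c>0$. By (7) and Step 1, the sign of $\theta\cdot\hat x$ beats the filter by at least $c_\lambda\omega$ in the limit. □

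## 6 Conclusions

We have determined when the bits of CapHash are almost independent, which settles the conjecture of da Cunha et al. [1] for this hash. In the sparse limit, length and density enter only through the entropy $B$, and the threshold is that of Gaussian noise of variance $1/(2B)$. Below it, the cross-entropy filter is optimal once a vanishing fraction of outliers is removed. Above it, sparsity helps for a different reason: a single linear summary of the hash becomes sufficient for reconstruction. For isotropic classes, the filter reads that summary and loses $\Theta(1/\log(1/\alpha))$ at the worst hash length.

On the theoretical side, our proofs use Gaussian rows and a fixed threshold, so they do not cover the sparse binary matrix and winner-take-all step of FlyHash. Theorem 4.10 concerns information and reconstruction, and does not assert that all classification errors agree in the two channels.

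On the practical side, we have assumed exact bit frequencies, and our guarantee for the filter above the threshold is specific to isotropic classes. Finite samples and anisotropic classes remain to be studied.
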